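\documentclass[a4paper]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hp}{\hat{\pi}}
\newcommand{\Psel}{P_{\mathrm{sel}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\title{Selective Randomization Inference without Imputation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selective randomization tests analyse adaptive experiments without a model, but their null hypothesis must be sharp enough to replay the interim decisions under other treatment assignments. This excludes average effects as well as decisions based on surrogate or safety outcomes. We remove the requirement for experiments in which units are withheld at random from the interim analyses. For an arbitrary selection rule, it suffices to know one observable number: the probability that a fresh draw of the withheld units reproduces the decisions. A closed formula in this number turns every valid randomization-based p-value, for any null hypothesis, into a selective p-value in finite samples. A sharper formula gives the critical value for Neyman's statistic. The resulting intervals cover the finite-population average treatment effect given the selection, asymptotically and uniformly over all rules, and they reduce to Neyman's interval when the selection is stable. We prove matching lower bounds for balanced designs. In particular, an unstable selection can force every valid interval to be long even if the rule ignores the outcome of interest, and the optimal leading constant is attained by applying half of the usual bias correction.
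\end{abstract}

\section{Introduction}

When Jerzy Neyman read a paper on agricultural experiments to the Royal Statistical Society in 1935, the discussion turned into a quarrel with Ronald Fisher over what it means for a treatment to have no effect \citep{neyman}. For Fisher, no unit responds to the treatment. For Neyman, the responses average to zero over the units in the experiment. Fisher's hypothesis tells us what would have been observed under any other assignment, so the experiment can be replayed. Neyman's does not, and his analysis relies on an upper bound for a variance that cannot be estimated.

Both analyses are well understood when the design and the question are fixed in advance. In an \emph{adaptive experiment} they are chosen in the light of interim data, and we want inference that is valid given these choices. \citet{fzg} carried Fisher's analysis over to this setting with their selective randomization test, and they named average effects, quantiles of effects and missing outcomes as directions for further work. In this article, we develop selective inference that imputes no outcomes and therefore covers these problems, Neyman's in particular.

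\subsection{Overview of the Results}

\begin{example}\label{ex}
The first stage of an enrichment trial recruits patients with low and high genetic risk. The group whose cholesterol responds better to the therapy is carried into the second stage. At the end, we want a confidence interval for the average effect on cardiovascular events among all recruited patients of that group.
\end{example}

The selective randomization test compares the observed assignment $Z$ with other assignments that would have led to the same selection $S$. In Example~\ref{ex} we cannot tell which assignments those are. A hypothesis about an average determines no missing outcome, and even a sharp hypothesis about cardiovascular events is silent on cholesterol.

Our starting point is a device that \citet{fzg} suggest for a different purpose, the smoothing of their p-value curve: some \emph{hold-out units} are kept out of the interim analyses. If these units are chosen at random, the experiment contains a second randomization, and this one has no effect on any outcome. It can therefore always be replayed. Let $\hp$ be the probability that a fresh choice of hold-out units, applied to the observed data, reproduces the selection. We show three things.

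First, $\hp$ suffices to correct \emph{any} randomization-based analysis. Suppose that treatment is assigned by a fair coin and each unit is held out with probability $h\le 1/2$. If $P$ would be a valid p-value had the realized design and hypothesis been fixed in advance, then
\begin{equation}\label{eq:intro}
2\exp\Big\{-\Big(\sqrt{h\log(1/P)}-\sqrt{(1-h)\log(1/\hp)}\Big)_+^2\Big\}
\end{equation}
is valid given the selection, for every sample size and every selection rule (Theorem~\ref{thm:universal}). Other designs only change the constants, and the exponent in \eqref{eq:intro} cannot be improved.

Second, Neyman's interval remains valid if the normal quantile is replaced by an explicit function of $\hp$ (Theorem~\ref{thm:neyman}). At $\hp=1$ this function is the normal quantile itself. If the rule thresholds the interim effect estimate, it reproduces the optimal one-sided test of the Gaussian model, so no smaller function is valid (Theorem~\ref{thm:sharp}).

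Third, the interval widens like $\sqrt{\log(1/\hp)/n}$, and no method can avoid this. In balanced designs we find the exact leading constant (Theorem~\ref{thm:price}). The lower bound holds even when the observed outcome of interest is independent of everything the rule looks at. Its source is the same unidentified joint law of potential outcomes that makes Neyman's variance conservative.

\subsection{Related Work}

Conditional inference after selection and the reuse of selection data, known as data carving, are due to \citet{fithian}. \citet{tian} and \citet{panigrahi} extend carving beyond Gaussian data, and \citet{akm} and \citet{chen} treat experiments. These works sample from a super-population and use a known or estimable covariance between the estimator and the statistics that drive the selection. In a finite population this covariance is not identified.

Re-running a rule on resampled data is an established idea. The frequency $\hp$ is the basic quantity of stability selection \citep{mb}, and \citet{terada} convert bootstrap selection frequencies into approximate selective p-values for regions in a Gaussian model. \citet{liu} learn the selection probability as a smooth function of asymptotically Gaussian summaries. \citet{gunsilius} correct p-values by replaying the rule on small subsamples, assuming independent and identically distributed data and a rule whose behaviour stabilizes. The corrections of \citet{zrnic} require algorithmic stability and are not conditional on the selection. We assume no sampling model and no regularity of the rule.

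Within randomization inference, \citet{wu} and \citet{cf} treat average effects and \citet{caughey} treat quantiles of effects, while \citet{sandoval} and \citet{freidling} give finite-sample intervals. \citet{lizhao} develop Neyman-type inference for adaptive assignment, with unconditional coverage. The conditional tests of \citet{fzg} and \citet{yanagi} rest on imputation. We know of no earlier design-based method for average effects that is valid given an arbitrary outcome-dependent selection.

Our first tool is hypercontractivity \citep{ag}. The sharp inequality for the binary erasure channel is due to \citet{nair}; we include a short proof.

\subsection{Organization of the Article}

Section~\ref{sec:setup} describes the experiments. Section~\ref{sec:inference} presents the two corrections and Section~\ref{sec:optimal} the lower bounds. Section~\ref{sec:discussion} discusses limitations. The Supplementary Material contains the complete proofs.

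\section{Adaptive Experiments with Random Hold-out Units}\label{sec:setup}

\subsection{Experimental Set-up and Notation}

There are $K$ stages, treatments $0,\dots,L$ and a finite pool of units. Unit $i$ has covariates and potential outcomes $Y_i(0),\dots,Y_i(L)$, and there is no interference. A potential outcome may be a vector that records several endpoints and whether they are missing. Covariates and potential outcomes are fixed throughout, as is any external random seed used for recruitment or selection.

Stage $k$ recruits a set $R_k$ of new units. Each receives a treatment $Z_i$ and a hold-out label $H_i\in\{0,1\}$, and its outcome is $Y_i=Y_i(Z_i)$. The interim analyses see
\[
U_i=(Z_i,Y_i)\ \text{ if } H_i=0,\qquad U_i=\star\ \text{ if } H_i=1,
\]
whereas the final analysis sees all $(Z_i,Y_i,H_i)$. The stage ends with a decision $S_k$. We write $S_{[k]}=(S_1,\dots,S_k)$, $R_{[k]}=R_1\cup\dots\cup R_k$ and $S=S_{[K]}$. The selection $S$ determines a target set $I$ of $n$ recruited units and a question about their potential outcomes. In Example~\ref{ex}, $I$ consists of the patients of the chosen group from both stages.

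\subsection{Assumptions}

\begin{itemize}
\item[(A1)] Given the past, the variables $Z_i,H_i$, $i\in R_k$, are mutually independent with $\Prob(Z_i=l)=q_i(l)$ and $\Prob(H_i=1)=h_i$. The set $R_k$ and these probabilities are known functions of $S_{[k-1]}$.
\item[(A2)] $S_k=f_k(S_{[k-1]},U_{R_{[k]}})$ for a function $f_k$ that the analyst can evaluate.
\item[(A3)] For some $h,\underline q>0$, all $h_i\ge h$ and all $q_i(l)\in\{0\}\cup[\underline q,1]$.
\end{itemize}
All three can be enforced by the experimenter. The functions $f_k$ are arbitrary. They may drop arms, restrict recruitment, change assignment probabilities, stop the trial and choose the endpoint. A last stage that informs no decision has $h_i=1$. We call the design \emph{balanced} if $q_i(0)=q_i(1)=1/2$ and $h_i=h<1$ for all $i\in I$.

Fix a possible value $s$ of $S$, together with the treatments and labels of the recruited units outside $I$. From now on $Z$ and $H$ refer to the units in $I$. Let $\mu$ be their product law with the probabilities that $s$ prescribes, that is, their law in a non-adaptive experiment with the realized design. Let
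\[
A=\{f_k(s_{[k-1]},U_{R_{[k]}})=s_k\text{ for all }k\}.
\]

\begin{proposition}
Given $S=s$ and the treatments and labels outside $I$, the law of $(Z,H)$ is $\nu=\mu(\,\cdot\mid A)$.
\end{proposition}
\begin{proof}
Multiply the conditional probabilities of the stages. The probability of $S=s$ together with given treatments and labels of all recruited units is $\one_A\prod_i q_i(Z_i)h_i^{H_i}(1-h_i)^{1-H_i}$.
\end{proof}

We prove all guarantees under $\nu$. By averaging, they also hold given $S=s$ alone.

\begin{definition}
The \emph{reproducibility} of the selection is $\hp=\mu(A\mid Z)$.
\end{definition}

Since $Z$ is held at its observed value, $\hp$ involves observed outcomes only. The law of $Z$ under $\nu$ has density $\hp/\mu(A)$ with respect to $\mu$. Thus we see the unnormalized density at a single point, and we know neither its other values nor its normalizing constant.

\section{Selective Inference without Imputation}\label{sec:inference}

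\subsection{Hypothesis Testing}

Define a constant $\rho\in[1/2,1)$ as follows. If every $Z_i$ is a fair coin, let $\rho=\max(1-h,1/2)$. Otherwise choose $p_0>2$ with $(1-h)(p_0-1)\underline q^{\,2/p_0-1}\le1$ and let $\rho=p_0/\{2(p_0-1)\}$.

\begin{theorem}\label{thm:universal}
Let $P$ be a function of $(Z_i,Y_i)_{i\in I}$ with $\mu(P\le u)\le u$ for all $u\in[0,1]$, and let
\[
\Psel=2\exp\Big\{-\Big(\sqrt{(1-\rho)\log(1/P)}-\sqrt{\rho\log(1/\hp)}\Big)_+^2\Big\}.
\]
Under (A1)--(A3), $\nu(\Psel\le\alpha)\le\alpha$ for all $\alpha\in(0,1)$.
\end{theorem}

The reason is that a selection which was very unlikely beforehand cannot look very reproducible afterwards. Hypercontractivity makes this quantitative and so turns $\hp$ into a lower confidence bound for $\mu(A)$; see Section~\ref{app:universal}.

The null hypothesis enters only through the validity of $P$ in a fixed design. The theorem thus applies to any such test of an average effect, a bounded null or a quantile of effects, and to any such test that allows for drop-out. Moreover, for a given target set, $\hp$ is the same for all hypotheses. Inverting $\Psel$ therefore returns the non-adaptive confidence set at an adjusted level, and intervals remain intervals.

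For example, suppose the outcome of interest, again written $Y_i$, lies in $[-1,1]$, and $q_i(0),q_i(1)>0$ for $i\in I$. Put
\[
\bar Y(l)=\frac1n\sum_{i\in I}Y_i(l),\qquad \tau=\bar Y(1)-\bar Y(0),\qquad w_{il}=\frac{\one\{Z_i=l\}}{q_i(l)} .
\]

\begin{corollary}\label{cor}
With $\nu$-probability at least $1-\alpha$, the average effect $\tau$ lies in
\[
\frac1n\sum_{i\in I}(w_{i1}-w_{i0})Y_i\ \pm\ \frac{\sqrt{2\rho\log(1/\hp)}+\sqrt{2\log(4/\alpha)}}{\underline q\sqrt{(1-\rho)n}} .
\]
\end{corollary}
\begin{proof}
Let $t$ be the centre minus $\tau$. By Hoeffding's inequality, $\exp\{-n\underline q^2(\pm t)_+^2/2\}$ are valid p-values under $\mu$. Apply Theorem~\ref{thm:universal} to each at level $\alpha/2$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:universal} is special to randomization inference, where each unit carries a bounded amount of randomness. Suppose instead that outcomes are sampled from the uniform distribution on $[0,1]$, that $P=Y_1$ and that $A=\{H_1=0,\,Y_1\le u\}$. Given $A$, we have $P\le u$ and $\hp=1-h_1$, however small $u$ is. No formula like \eqref{eq:intro} can then be valid.
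\end{remark}

\subsection{Confidence Intervals for the Average Effect}

A correction that protects every test is cautious for a particular one. We now give the sharp correction for Neyman's statistic. Keep the conditions of Corollary~\ref{cor}. Let $\hat Y(l)=\sum_iw_{il}Y_i/\sum_iw_{il}$, $\hat\tau=\hat Y(1)-\hat Y(0)$, $\kappa_i^2=(1-h_i)/h_i$ and
\[
\hat v_i=\sum_{l=0}^1w_{il}^2\{Y_i-\hat Y(l)\}^2,\qquad
\hat V=\frac1n\sum_{i\in I}\hat v_i,\qquad \hat\Gamma=\frac1n\sum_{i\in I}\kappa_i^2\hat v_i .
\]
Here $\hat V/n$ is Neyman's conservative variance estimate. Define $V$ and $\Gamma$ likewise from $v_i=\sum_{l=0}^1a_i(l)^2/q_i(l)$, where $a_i(l)=Y_i(l)-\bar Y(l)$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, $\bar\Phi=1-\Phi$ and $z_\alpha=\bar\Phi^{-1}(\alpha)$.

\begin{definition}\label{def:psi}
For $w\in\mathbb R$, $\pi\in(0,1]$ and $V,\Gamma>0$, let
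\[
g(\lambda)=e^{\lambda w-\lambda^2V/2}\,\Phi\big(\Phi^{-1}(\pi)-\lambda\sqrt\Gamma\big),\qquad
\Psi(w,\pi;V,\Gamma)=\frac{\int_{-\infty}^0g(\lambda)\,d\lambda}{\int_{-\infty}^{\infty}g(\lambda)\,d\lambda}.
\]
The \emph{selective critical value} $c_\alpha(\pi;V,\Gamma)$ is the unique $w$ with $\Psi(w,\pi;V,\Gamma)=\alpha$.
\end{definition}

Our interval is
\[
\mathcal C=\hat\tau\pm c_\alpha(\hp;\hat V,\hat\Gamma)/\sqrt n .
\]
If $\hp<\exp(-n^{1/5})$, or if $\hat\Gamma$ is zero or undefined, we use the interval of Corollary~\ref{cor} with $\alpha=1/n$ instead.

\begin{theorem}\label{thm:neyman}
Let $0<\alpha<e^{-2}$ and $\gamma>0$. Under (A1)--(A3) and $\Gamma\ge\gamma$,
\[
\nu(\tau<\inf\mathcal C)\le\alpha+o(1),\qquad \nu(\tau>\sup\mathcal C)\le\alpha+o(1)\qquad\text{as }n\to\infty .
\]
The $o(1)$ term depends only on $n,\alpha,\gamma,h$ and $\underline q$.
\end{theorem}

The error is uniform over the potential outcomes, the number of stages, the rules $f_k$ and the probability of the selection. The critical value decreases continuously in $\pi$ to $z_\alpha\sqrt V$ at $\pi=1$, and
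\begin{equation}\label{eq:length}
c_\alpha(\pi;V,\Gamma)\le\sqrt{2\Gamma\log(1/\pi)}+\sqrt{2(V+\Gamma)\log(1/\alpha)} .
\end{equation}
A stable selection therefore costs nothing: we recover Neyman's interval based on all $n$ units. The restriction $\alpha<e^{-2}\approx0.135$ ensures that overestimating the variance remains conservative after selection.

We cannot appeal to a central limit theorem under $\nu$, because the selection event is arbitrary. The proof in Section~\ref{app:neyman} constructs an exactly uniform pivot from an auxiliary thinning of the hold-out units. This pivot depends on missing outcomes, but we bound it by $\Psi$ up to a vanishing error. The thinning appears only in the proof.

\subsection{Computability}

To approximate $\hp$, redraw the labels in $I$, evaluate $f_1,\dots,f_K$ and record whether all decisions agree with $s$. Both corrections decrease in $\hp$, so replacing it by a $(1-\beta)$ binomial lower confidence bound adds at most $\beta$ to the error. One simulation serves all hypotheses about $I$. Since $\E_\nu(1/\hp)\le1/\mu(A)$, the expected number of draws per match, averaged over the whole experiment, is at most the number of possible values of $S$. This holds for all potential outcomes.

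\section{Optimality}\label{sec:optimal}

In this section the design is balanced. We write $\kappa^2=(1-h)/h$ and $\varepsilon_i=2Z_i-1$.

\subsection{Corrections Based on the Reproducibility}

\begin{theorem}\label{thm:sharp}
Let $F(u,\pi)$ be non-decreasing in $u$ and non-increasing in $\pi$. Suppose that $\limsup_n\nu\{F(P,\hp)\le\alpha\}\le\alpha$ for all $\alpha\in(0,1)$, all sequences of balanced experiments with hold-out probability $h$, and all $P$ as in Theorem~\ref{thm:universal}. Then, for $u,\pi\in(0,1)$,
\[
F(u,\pi)\ \ge\ \Psi(z_u,\pi;1,\kappa^2)\ \ge\ \bar\Phi\big(\sqrt h\,z_u+\sqrt{1-h}\,\Phi^{-1}(\pi)\big).
\]
The same holds if validity is required only for Neyman's p-value $P=\bar\Phi(\hat\tau\sqrt{n/\hat V})$ when $\tau=0$ and $V$ is bounded away from zero.
\end{theorem}

The first inequality shows that the critical value of Theorem~\ref{thm:neyman} cannot be lowered. For $x,k>0$, the second gives
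\[
\limsup_{t\to\infty}\frac1t\log\frac1{F(e^{-tx},e^{-tk})}\le\Big(\sqrt{hx}-\sqrt{(1-h)k}\Big)_+^2 .
\]
This is the exponent attained by Theorem~\ref{thm:universal} when $h\le1/2$. The extremal rules in the proof select when the interim effect estimate exceeds a threshold. For them, $\Psi$ is asymptotically the data-carving p-value of \citet{fithian}.

\subsection{The Price of Selection for Arbitrary Methods}

A method may use more of the rule than $\hp$. The simulation that yields $\hp$ also yields the weights $\eta_i=\mu(H_i=1\mid A,Z)/h$. Define
\[
\hat\tau_{\mathrm{RB}}=\hat\tau+\frac2n\sum_{i\in I}(\eta_i-1)\,\varepsilon_i\{Y_i-\hat Y(Z_i)\},\qquad
\tilde\tau=\frac{\hat\tau+\hat\tau_{\mathrm{RB}}}2 .
\]
The estimator $\hat\tau_{\mathrm{RB}}$ averages a hold-out estimator over all hold-out sets that reproduce the selection. It is the Rao--Blackwell correction in the spirit of \citet{cs}, and $\tilde\tau$ applies half of this correction. Let
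\[
\tilde{\mathcal C}=\tilde\tau\pm\frac1{\sqrt n}\Big\{\tfrac12\sqrt{2\hat\Gamma\log(1/\hp)}+\tfrac1h\sqrt{2\hat V\log(2/\alpha)}\Big\},
\]
with the same fallback as for $\mathcal C$. For small $\hp$, its leading term is half of that in \eqref{eq:length}.

\begin{theorem}\label{thm:price}
Let $0<\alpha<1/2$.
\begin{itemize}
\item[(a)] If $\Gamma\ge\gamma>0$, then $\nu(\tau\notin\tilde{\mathcal C})\le\alpha+o(1)$, uniformly as in Theorem~\ref{thm:neyman}.
\item[(b)] Consider one stage with $n$ units, a primary outcome $Y_i(l)\in\{-1,1\}$ with $|\bar Y(l)|\le1/2$, and a secondary outcome $M_i(l)\in\{-1,1\}$. Let $b_n\to\infty$, $b_n\le n^{1/11}$, and let the selection event be
\[
A=\Big\{\sum_{i:H_i=0}\varepsilon_iM_i\ge b_n\sqrt{(1-h)n}\Big\}.
\]
Let $\mathcal C'$ be any interval, possibly randomized, with $\nu(\tau\in\mathcal C')\ge1-\alpha-o(1)$ uniformly over these potential outcomes. Along some sequence of them, with $\nu$-probability at least $1-2\alpha-o(1)$,
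\[
\operatorname{length}(\mathcal C')\ \ge\ \{2-o(1)\}\,b_n\sqrt{(1-h)/n}\ \ge\ \{1-o(1)\}\operatorname{length}(\tilde{\mathcal C}).
\]
\end{itemize}
\end{theorem}

The rule in (b) never looks at $Y$, and in the construction the observed $Y$ is independent of the observed $M$. Yet $M_i(1)$ may be perfectly correlated with $Y_i(0)$, with either sign, and no data can tell the signs apart. It follows that no interval of length $O(n^{-1/2})$ covers $\tau$ uniformly over selections, however many units are held out. In particular, data splitting does not: it addresses the average effect among the hold-out units only.

\section{Discussion and Outlook}\label{sec:discussion}

Random hold-out makes selective inference available for every hypothesis that randomization inference can test in the corresponding fixed design. It also gives a criterion for design. Coarse decisions tend to be reproducible and are cheap. A decision that records a continuous interim estimate exactly makes $\hp$ exponentially small and should be rounded.

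Three limitations remain. First, the hold-out must be part of the protocol, and the decisions must follow a rule that can be evaluated. Second, we use independent assignments. Matched pairs and small blocks fit Theorem~\ref{thm:universal} if whole blocks are held out and regarded as units, but complete randomization of a large stage is not covered. Third, Theorem~\ref{thm:neyman} is asymptotic, and we have not studied its accuracy in small trials. It is optimal among corrections based on $\hp$, and Theorem~\ref{thm:price} settles the worst-case leading term as $\hp\to0$. The shortest interval for a given rule at moderate $\hp$ is unknown.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\setcounter{proposition}{0}
\renewcommand{\theproposition}{S\arabic{proposition}}
\section*{Supplementary Material}

\section{Proof of Theorem~\ref{thm:universal}}\label{app:universal}

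As the potential outcomes are fixed, we identify $U_i$ with $Z_i$ when $H_i=0$. Norms and expectations in this section are under $\mu$.

\begin{lemma}\label{lem:hyper}
For $p>1$, $r=1+\rho(p-1)$ and every function $G$, we have $\|\E\{G(U)\mid Z\}\|_p\le\|G(U)\|_r$.
\end{lemma}
\begin{proof}
Since $r\le p$, the inequality passes to products by Minkowski's integral inequality. It suffices to treat one unit.

\emph{Fair coin.} Let $a$ and $b$ be the conjugate exponents of $p$ and $r$, so that $a-1=\rho(b-1)$. By duality we must show $\|\E\{f(Z)\mid U\}\|_b\le\|f(Z)\|_a$. Further erasure only decreases the left side, so assume $h_i=1-\rho$. We may take $f=1\pm d$ with $d\in[0,1)$. Writing $N_s^\pm=\{(1+d)^s\pm(1-d)^s\}/2$, the claim is
\[
1-\rho+\rho N_b^+\le (N_a^+)^{b/a}.
\]
Equality holds at $d=0$. By differentiation it suffices that $\rho N^-_{b-1}\le(N_a^+)^{b/a-1}N^-_{a-1}$. Both sides are homogeneous of degree $b-1$ in $(1+d,1-d)$, so we may replace $1\pm d$ by $e^{\pm x}$ with $x>0$. With $v=(a-1)x$ and $k=1/\rho\in(1,2]$, the inequality becomes
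\[
\sinh(kv)\le k\sinh(v)\,\cosh(ax)^{(k-1)v/(ax)} .
\]
As $u^{-1}\log\cosh u$ increases and $ax\ge v$, the last factor is at least $\cosh(v)^{k-1}$. Dividing by $\cosh(v)^k$ and putting $t=\tanh v$, it remains to show $\{(1+t)^k-(1-t)^k\}/2\le kt$. The left side vanishes at zero, and its derivative is at most $k$ by concavity of $u^{k-1}$.

\emph{General assignment.} Let $m=\E G(U)$ and $d=G(Z)-\E G(Z)$. Then $\E\{G(U)\mid Z\}=m+(1-h_i)d$ and $\|G(U)\|_2^2\ge m^2+(1-h_i)\|d\|_2^2$. For centred $X$ and $p\ge2$, we have $\|m+X\|_p^2\le m^2+(p-1)\|X\|_p^2$ \citep[Proposition 2.1]{rio}. Also $\|d\|_p^2\le\underline q^{\,2/p-1}\|d\|_2^2$. By the choice of $p_0$, the conditional expectation is therefore a contraction from $L^2$ to $L^{p_0}$. It is a positive operator and also contracts $L^1$ and $L^\infty$. By the Riesz--Thorin theorem it contracts from $L^{r_0}$ to $L^p$, where $1-1/r_0=\rho(1-1/p)$ if $p\le p_0$ and $r_0=2p/p_0$ otherwise. In the first case $(r_0-1)/(p-1)=\rho r_0/p\le\rho$. In the second, $(r_0-1)/(p-1)\le2/p_0\le\rho$. Hence $r_0\le r$.
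\end{proof}

\begin{lemma}\label{lem:tail}
Write $\mu(A)=e^{-c^2}$ with $c\ge0$. For $z>0$ and $u=\sqrt{1-\rho}\,c-\sqrt\rho\,z$,
\[
\nu\big(\sqrt{\log(1/\hp)}<u\big)\le e^{-z^2}.
\]
\end{lemma}
\begin{proof}
Assume $u>0$. For $b>0$, Markov's inequality and Lemma~\ref{lem:hyper} with $G=\one_A$ and $p=1+b$ give
\[
\nu(\hp>e^{-u^2})\le e^{c^2+bu^2}\,\E\hp^{1+b}\le\exp\Big\{bu^2-\frac{(1-\rho)b\,c^2}{1+\rho b}\Big\}.
\]
For $1+\rho b=\sqrt{1-\rho}\,c/u$, the exponent is $-(\sqrt{1-\rho}\,c-u)^2/\rho=-z^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Take $z^2=\log(2/\alpha)$ and $v=(z+\sqrt\rho\,u_+)/\sqrt{1-\rho}$. Outside the event of Lemma~\ref{lem:tail} we have $\hp\le e^{-u_+^2}$, and then $\Psel\le\alpha$ implies $P\le e^{-v^2}$. Since $Z$ has density $e^{c^2}\hp$ under $\nu$,
\[
\nu(\hp\le e^{-u_+^2},\ P\le e^{-v^2})\le e^{c^2-u_+^2-v^2}.
\]
If $u>0$, then $v=\sqrt\rho\,c+\sqrt{1-\rho}\,z$ and $u^2+v^2=c^2+z^2$. If $u\le0$, then $c^2\le\rho z^2/(1-\rho)=v^2-z^2$. In both cases the bound is at most $e^{-z^2}$. Thus $\nu(\Psel\le\alpha)\le2e^{-z^2}=\alpha$.
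\end{proof}

\section{The Selective Critical Value}

\begin{lemma}\label{lem:crit}
Let $0<\alpha\le e^{-2}$.
\begin{itemize}
\item[(a)] $-1/(2\sqrt V)\le\partial_w\Psi<0$.
\item[(b)] $c_\alpha$ is continuous, non-increasing in $\pi$ and non-decreasing in $V$ and $\Gamma$. Moreover, $c_\alpha(\pi;tV,t\Gamma)=\sqrt t\,c_\alpha(\pi;V,\Gamma)$.
\item[(c)] $c_\alpha(t\pi;V,\Gamma)-c_\alpha(\pi;V,\Gamma)\to0$ as $t\uparrow1$, uniformly over $\pi\in(0,1]$ and over $V,\Gamma$ in compact subsets of $(0,\infty)$.
\item[(d)] Inequality \eqref{eq:length} holds.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\lambda$ have density proportional to $g$, so that $\Psi=\Prob(\lambda<0)$. Put $y=\Phi^{-1}(\pi)$ and $m=\phi/\Phi$. As $-1<m'<0$, we have $-(V+\Gamma)\le(\log g)''\le-V$.

(a) We have $\partial_w\Psi=\Cov(\one\{\lambda<0\},\lambda)<0$, and $\Var\lambda\le1/V$ by the Brascamp--Lieb inequality. Apply Cauchy--Schwarz. Since $\Psi$ runs from $1$ to $0$ as $w$ increases, $c_\alpha$ is well defined.

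(b) Continuity follows from dominated convergence, and the scaling from a change of variables. Increasing $\Gamma$ raises $g$ on $\lambda<0$ and lowers it on $\lambda>0$, so it raises $\Psi$. Replacing $y$ by $y-d$, $d>0$, multiplies $g$ by a function whose logarithmic derivative lies in $[-d\sqrt\Gamma,0]$. Hence
\begin{equation}\label{eq:lip}
0\le c_\alpha(\Phi(y-d);V,\Gamma)-c_\alpha(\Phi(y);V,\Gamma)\le d\sqrt\Gamma .
\end{equation}
At $\Psi=\alpha$ we have
\[
\partial_V\Psi=\tfrac12\alpha(1-\alpha)\{\E(\lambda^2\mid\lambda>0)-\E(\lambda^2\mid\lambda<0)\}.
\]
The distribution function of $\lambda$ is log-concave, so $\Prob(\lambda\le x)\le\alpha e^{\beta x}$ for some $\beta>0$ and all $x$. Thus $\lambda$ is stochastically larger than $(a-E)/\beta$, where $a=\log(1/\alpha)\ge2$ and $E$ is standard exponential. Both variables are negative with probability $\alpha$, so
\[
\E(\lambda^2\mid\lambda<0)\le\frac2{\beta^2}\le\frac{a^2-2a+2-2\alpha}{(1-\alpha)\beta^2}\le\E(\lambda^2\mid\lambda>0).
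\]
Therefore $\partial_Vc_\alpha=-\partial_V\Psi/\partial_w\Psi\ge0$.

(c) For $\pi\le1/2$, use \eqref{eq:lip} and $\Phi^{-1}(\pi)-\Phi^{-1}(t\pi)\le\log(1/t)/m(0)$. For $\pi\ge1/2$, use uniform continuity.

(d) Choose $w$ so that $s:=(\log g)'(0)=w-\sqrt\Gamma\,m(y)$ equals $\sqrt{2(V+\Gamma)\log(1/\alpha)}$. Then $\int_{-\infty}^0g\le g(0)/s$, whereas
\[
\int_0^\infty g\ge g(0)\int_0^\infty e^{\lambda s-\lambda^2(V+\Gamma)/2}\,d\lambda\ge\frac{g(0)}{\alpha\sqrt{V+\Gamma}}\ge\frac{g(0)}{\alpha s}.
\]
So $\Psi\le\alpha$ at this $w$. Finally, $m(y)$ is the mean of a standard normal variable on an event of probability $\pi$. Jensen's inequality gives $tm(y)\le t^2/2+\log(1/\pi)$ for all $t$, whence $m(y)\le\sqrt{2\log(1/\pi)}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:neyman}}\label{app:neyman}

To obtain uniformity, we argue along an arbitrary sequence of experiments. Let $\mathcal E=\{\hp\ge\exp(-n^{1/5})\}$. If $\sqrt{1-\rho}\,c>2n^{1/10}$, Lemma~\ref{lem:tail} with $z=n^{1/10}$ gives $\nu(\mathcal E)\to0$. When bounding errors on $\mathcal E$, we may therefore assume
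\begin{equation}\label{eq:mild}
\log\{1/\mu(A)\}=O(n^{1/5}).
\end{equation}
By Hoeffding's inequality and \eqref{eq:mild}, an average of $n$ uniformly bounded functions of the individual $Z_i$ is then within $O(n^{-2/5})$ of its $\mu$-mean, with $\nu$-probability tending to one. Estimates of random quantities below hold on $\mathcal E$ outside an event of vanishing $\nu$-probability.

We use Cram\'er's theorem in the following form \citep{feller}. If $D$ has variance one and is a sum of independent centred terms bounded by $O(n^{-1/2})$, then
\begin{equation}\label{eq:cramer}
\Prob(D>x)=\bar\Phi(x)\big[1+O\{(1+x)^3n^{-1/2}\}\big]\qquad\text{for }0\le x\le n^{1/6}.
\end{equation}

\begin{proposition}\label{prop:linear}
Fix $C\ge1$ and $0<\alpha<e^{-2}$. Let $W=\sum_i\xi_i$, where $\xi_i=\xi_i(Z_i)$ has $\mu$-mean zero and $|\xi_i|\le Cn^{-1/2}$. Let $V,\Gamma\in[1/C,C]$ be numbers with $\sum_i\Var_\mu\xi_i\le V$ and $\sum_i\kappa_i^2\Var_\mu\xi_i\le\Gamma$. Then
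\[
\nu\big(\mathcal E,\ W\ge c_\alpha(\hp;V,\Gamma)\big)\le\alpha+o(1).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to non-degenerate variance.} Assume \eqref{eq:mild} and fix a small $\zeta<1/(2C)$. If $\sum_i\Var_\mu\xi_i<\zeta$, add $n$ fictitious units with $h_i=1$ and independent symmetric scores $\pm\sqrt{\zeta/n}$. They change neither $A$ nor $\hp$, and the variance bounds still hold. Their sum is below $-\zeta^{1/3}$ with probability at most $\zeta^{1/3}$. By Lemma~\ref{lem:crit}(a), $c_\alpha-\zeta^{1/3}\ge c_{\alpha'}$ for $\alpha'=\alpha+\sqrt C\zeta^{1/3}/2$. Letting $\zeta\to0$ at the end, it suffices to treat at most $2n$ units with $\sum_i\Var_\mu\xi_i\ge\zeta$. By concentration,
\begin{equation}\label{eq:conc}
|W|=O(n^{1/10}),\quad \zeta-o(1)\le\sum_i\xi_i^2\le V+O(n^{-2/5}),\quad \sum_i\kappa_i^2\xi_i^2\le\Gamma+O(n^{-2/5}).
\end{equation}

\emph{Step 2: an exact pivot.} Let $\Lambda=n^{1/8}$ and $\delta=2Cn^{-3/8}$, so that $|t\xi_i|\le\delta/2$ for $|t|\le\Lambda$. Extend $\mu$ as follows. Draw $T$ uniformly from $[-\Lambda,\Lambda]$, independently of $(Z,H)$. Put each unit into a set $J$ independently with probability $(\delta-T\xi_i)/h_i\le2\delta/h$, and let $B=\{i\in J:H_i=1\}$. Again write $\nu=\mu(\,\cdot\mid A)$.

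Given $Z$ and $T=t$, unit $i$ belongs to $B$ with probability $\delta-t\xi_i$. Given also $B$, each unit outside $B$ has $H_i=0$ independently with probability
\[
\sigma_i(t)=\frac{1-h_i}{1-\delta+t\xi_i}.
\]
Let $\pi_t$ be the resulting probability of $A$. It does not depend on $Z_B$, because the units in $B$ are held out. Summing over $Z_B$ replaces each factor $\delta-t\xi_i$, $i\in B$, by $\delta$. Hence under $\nu$, given $B$ and $Z_{B^c}$, the variable $T$ has density proportional to
\[
f(t)=\pi_t\prod_{i\notin B}(1-\delta+t\xi_i),\qquad |t|\le\Lambda .
\]
It follows that $Q=\int_{-\Lambda}^Tf\big/\int_{-\Lambda}^{\Lambda}f$ is exactly uniform on $[0,1]$ under $\nu$.

\emph{Step 3: $B$ carries almost no information about $A$.} In this step, condition on $(Z,T)$ and denote marginal laws by subscripts. Then $\KL(\nu_H\|\mu_H)=\log(1/\hp)$, and $J$ is independent of $H$ with the same law under both measures. By the chain rule, $\log(1/\hp)=\sum_id_i$, where $d_i$ is the expected divergence of the $\nu$-law of $H_i$ given $H_1,\dots,H_{i-1}$ from $\mathrm{Bernoulli}(h_i)$. By convexity, conditioning on fewer coordinates can only reduce $d_i$. So for any fixed set of coordinates, the divergence is at most the sum of their $d_i$. Since $B$ is a function of $(J,H_J)$,
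\[
\KL(\nu_B\|\mu_B)\le\sum_i\mu(i\in J)\,d_i\le(2\delta/h)\,n^{1/5}\to0 .
\]
By Pinsker's inequality, the total variation distance between $\nu_B$ and $\mu_B$ vanishes. Their likelihood ratio is $\pi_T/\hp$, so $\pi_T=\{1+o(1)\}\hp$.

Put $\tilde\xi_i=\xi_i/(1-\delta+T\xi_i)$, $\tilde W=\sum_{i\notin B}\tilde\xi_i$ and $\tilde V=\sum_{i\notin B}\tilde\xi_i^2$. Under $\mu_B$, the variable $\tilde W$ has mean $W$ and variance $O(\delta)$, and $\E|B|=O(\delta n)$. Together with \eqref{eq:conc} and the total variation bound, this gives
\[
\tilde W=W+o(1),\qquad \zeta/2\le\tilde V\le V+O(\delta).
\]

\emph{Step 4: $y_t=\Phi^{-1}(\pi_t)$ is Lipschitz.} Fix $(Z,B)$. Let $X_i=1-H_i$, $i\notin B$, be independent $\mathrm{Bernoulli}(\sigma_i(t))$ variables. Differentiating their likelihood gives
\[
\pi_t'=\E(\one_AD_t),\qquad D_t=-\sum_{i\notin B}\frac{\{X_i-\sigma_i(t)\}\,\xi_i}{h_i-\delta+t\xi_i}.
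\]
The variance of $D_t$ is $\{1+O(\delta)\}\sum_{i\notin B}\kappa_i^2\xi_i^2$. It is thus at most some $\Gamma'\ge\Gamma$ with $\Gamma'=\Gamma+O(\delta)$. Add $n$ independent centred terms of size $O(n^{-1/2})$ to make the variance exactly $\Gamma'$. This does not change $\E(\one_AD_t)$. Let $D$ be the result divided by $\sqrt{\Gamma'}$, with either sign.

Set $C'=2+4\sqrt C$ and suppose $x:=-y_t\in[0,C'\Lambda]$. Then
\[
\E(\one_AD)\le\E(D-x)_++x\bar\Phi(x)=\int_x^\infty\Prob(D>u)\,du+x\bar\Phi(x).
\]
By \eqref{eq:cramer}, the integral up to $2C'\Lambda$ is at most $\{1+O(n^{-1/8})\}\{\phi(x)-x\bar\Phi(x)\}$. By Bernstein's inequality and $|D|=O(\sqrt n)$, the remainder is at most $O(\sqrt n)\exp\{-(2C'\Lambda)^2/3\}\le\phi(x)/n$. For $y_t\in[0,C'\Lambda]$, argue in the same way with the complement of $A$. Since $y_t'=\pi_t'/\phi(y_t)$, we obtain
\[
|y_t'|\le\tilde\Gamma^{1/2}\quad\text{whenever }|y_t|\le C'\Lambda,\qquad\text{where }\tilde\Gamma=\Gamma\{1+O(n^{-1/8})\}.
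\]
Let $\tilde y=\min(y_T,\Lambda)$. Step 3 gives $\tilde y\ge-O(n^{1/10})\ge-\Lambda$, so $|\tilde y|+2\Lambda\tilde\Gamma^{1/2}<C'\Lambda$. Consequently, for $|T+\lambda|\le\Lambda$,
\begin{equation}\label{eq:sandwich}
\pi_{T+\lambda}\ge\Phi(\tilde y-\lambda\tilde\Gamma^{1/2})\ \text{ if }\lambda\ge0,\qquad
\pi_{T+\lambda}\le\{1+o(1)\}\,\Phi(\tilde y-\lambda\tilde\Gamma^{1/2})\ \text{ if }\lambda\le0 .
\end{equation}
If $y_T>\Lambda$, the second bound follows from $\pi_{T+\lambda}\le1$. If $\pi_T=1$, then $\pi_t=1$ for all $t$ and both bounds are immediate.

\emph{Step 5: comparison with $\Psi$.} Uniformly over $|\lambda|\le2\Lambda$,
\[
\prod_{i\notin B}\frac{1-\delta+(T+\lambda)\xi_i}{1-\delta+T\xi_i}=\prod_{i\notin B}(1+\lambda\tilde\xi_i)=\exp\{\lambda\tilde W-\lambda^2\tilde V/2+O(n^{-1/8})\}.
\]
Let $g$ be as in Definition~\ref{def:psi} with arguments $(\tilde W,\Phi(\tilde y);\tilde V,\tilde\Gamma)$. By \eqref{eq:sandwich},
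\[
\frac Q{1-Q}\le\{1+o(1)\}\,\frac{\int_{-\infty}^0g}{\int_0^{\Lambda-T}g}.
\]
Now suppose $W\ge c_\alpha(\hp;V,\Gamma)$. As $c_\alpha\ge z_\alpha\sqrt V$, we have $0\le\tilde W/\tilde V=O(n^{1/10})$. With probability tending to one, $\Lambda-T\ge n^{1/9}$. The second factor of $g$ is decreasing, so the share of $\int_0^\infty g$ beyond $n^{1/9}$ is at most that of the Gaussian factor alone, which tends to zero. Hence
\begin{equation}\label{eq:Q}
Q\le\Psi(\tilde W,\Phi(\tilde y);\tilde V,\tilde\Gamma)+o(1).
\end{equation}
We have $\Phi(\tilde y)\ge\{1-o(1)\}\hp$, and the critical values are $O(n^{1/10})$ by \eqref{eq:length}. Lemma~\ref{lem:crit}(b,c) therefore gives
\[
c_\alpha(\Phi(\tilde y);\tilde V,\tilde\Gamma)\le\{1+O(n^{-1/8})\}\,c_\alpha(\Phi(\tilde y);V,\Gamma)\le c_\alpha(\hp;V,\Gamma)+o(1)\le\tilde W+o(1).
\]
By Lemma~\ref{lem:crit}(a) and \eqref{eq:Q}, $Q\le\alpha+o(1)$. Since $Q$ is uniform, the proposition follows.
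\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neyman}]
The fallback interval errs with probability at most $1/n$. So we work on $\mathcal E$ and assume \eqref{eq:mild}. Let
\[
\xi_i=n^{-1/2}\{(w_{i1}-1)a_i(1)-(w_{i0}-1)a_i(0)\}.
\]
Then $n\Var_\mu\xi_i=v_i-\{a_i(1)-a_i(0)\}^2\le v_i$. Both $V$ and $\Gamma$ are bounded above, and $V\ge h\Gamma\ge h\gamma$. Proposition~\ref{prop:linear} thus applies to $W$ and to $-W$.

By concentration, $n^{-1}\sum_iw_{il}-1$ and $n^{-1}\sum_iw_{il}a_i(l)$ are $O(n^{-2/5})$, and so are $\hat V-V$ and $\hat\Gamma-\Gamma$. As $\sum_ia_i(l)=0$, it follows that $\sqrt n(\hat\tau-\tau)=W+O(n^{-3/10})$. Lemma~\ref{lem:crit}(b,d) gives $c_\alpha(\hp;\hat V,\hat\Gamma)\ge c_\alpha(\hp;V,\Gamma)-O(n^{-3/10})$. Fix $\alpha'\in(\alpha,e^{-2})$. By Lemma~\ref{lem:crit}(a), $c_\alpha-c_{\alpha'}\ge2\sqrt V(\alpha'-\alpha)$. So for large $n$, the event $\tau<\inf\mathcal C$ implies $W\ge c_{\alpha'}(\hp;V,\Gamma)$, and likewise for the other side. Let $\alpha'\downarrow\alpha$.
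\end{proof}

\section{Proofs of the Optimality Results}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $z=z_u$, $y=\Phi^{-1}(\pi)$ and $b=z-y/\kappa$. Take one stage with $Y_i(0)=Y_i(1)=(-1)^i$, and put
\[
W=n^{-1/2}\sum_i\varepsilon_iY_i,\qquad A=\Big\{n^{-1/2}\sum_{i:H_i=0}\varepsilon_iY_i\ge(1-h)b\Big\}.
\]
Given $Z$, the statistic in $A$ has mean $(1-h)W$ and variance $h(1-h)$. By the Berry--Esseen theorem, $\hp=\Phi(\kappa(W-b))+o(1)$ uniformly in $Z$. Thus $\mu(A)$ has a positive limit, and under $\nu$ the variable $W$ converges to the law with density proportional to $\phi(w)\Phi(\kappa(w-b))$. The substitution $w=z-\lambda$ shows that its tail probability at $z$ is $\Psi(z,\pi;1,\kappa^2)$.

Both the exact upper-tail randomization p-value of $W$ and Neyman's p-value equal $\bar\Phi(W)+o(1)$ in probability. Fix $d>0$. Outside an event of vanishing probability, $W>z+d$ implies $P\le u$ and $\hp\ge\pi$, and hence $F(P,\hp)\le F(u,\pi)$. Validity and $d\downarrow0$ give the first inequality.

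For independent standard normal $N,N'$, we have $\Psi(z,\pi;1,\kappa^2)=\Prob(N>z\mid\kappa N+N'\ge\kappa z-y)$. Write $N=\sqrt{1-h}\,G+\sqrt h\,G'$, where $G=\sqrt h(\kappa N+N')$ and $G'$ is an independent standard normal variable. The condition reads $G\ge\sqrt{1-h}\,z-\sqrt h\,y$. Under it, $G'>\sqrt h\,z+\sqrt{1-h}\,y$ implies $N>z$. This proves the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}(a)]
Work on $\mathcal E$ and assume \eqref{eq:mild}. Now $\xi_i=n^{-1/2}\varepsilon_i\{a_i(Z_i)+a_i(1-Z_i)\}$.

Let $\beta_i\in[-2,2]$ be any functions of $Z$, and let $D=n^{-1/2}\sum_i(H_i/h-1)\beta_i$. Given $Z$, its $\mu$-variance is $\kappa^2\sum_i\beta_i^2/n$ and its terms are $O(n^{-1/2})$. Jensen's inequality gives
\[
t\,\E_\mu(D\mid A,Z)\le\log\E_\mu(e^{tD}\mid Z)+\log(1/\hp).
\]
Inserting Bernstein's bound on the moment generating function and optimizing over $t$ yields
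\begin{equation}\label{eq:level}
\Big|n^{-1/2}\sum_i(\eta_i-1)\beta_i\Big|\le\Big\{\frac{2\kappa^2}n\sum_i\beta_i^2\,\log\frac1\hp\Big\}^{1/2}+O(n^{-3/10}).
\end{equation}
Take $\beta_i=\one\{Z_i=l\}$ and recall that $\hat Y(l)-\bar Y(l)=O(n^{-2/5})$. Replacing $\hat Y$ by $\bar Y$ in the correction term then changes $\sqrt n\,\tilde\tau$ by $O(n^{-3/10})$. Hence
\[
\sqrt n(\tilde\tau-\tau)=\sum_i\eta_i\xi_i-n^{-1/2}\sum_i(\eta_i-1)\,\varepsilon_ia_i(1-Z_i)+o(1).
\]
Since $n^{-1}\sum_ia_i(1-Z_i)^2=V/4+O(n^{-2/5})$, inequality \eqref{eq:level} bounds the absolute value of the second term by $\frac12\{2\hat\Gamma\log(1/\hp)\}^{1/2}+o(1)$.

The first term equals $\E_\nu(\sum_iH_i\xi_i/h\mid Z)$. Under $\nu$ and given $U$, the $\xi_i$ of the hold-out units are independent and symmetric with fixed moduli, and $\sum_i\xi_i^2\le V$. By Jensen's inequality, $\E_\nu\exp(t\sum_i\eta_i\xi_i)\le\exp\{t^2V/(2h^2)\}$. Thus $\nu(|\sum_i\eta_i\xi_i|>x)\le2\exp\{-h^2x^2/(2V)\}$. As $\hat V=V+o(1)$, the claim follows.
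\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}(b)]
Define two priors, indexed by a sign. Let all $M_i(l)$ be independent fair signs and set $Y_i(l)=\pm M_i(1-l)$. Under either prior, the observed variables $Z_i,H_i,M_i,Y_i$ are mutually independent, and $M_i,Y_i$ are fair signs. So the observed data have the same law under both priors, also given $A$. The missing outcome is $Y_i(1-Z_i)=\pm M_i$, and hence the average effect equals
\[
\tau_\pm=\frac1n\sum_i\varepsilon_i(Y_i\mp M_i).
\]
Both $\tau_+$ and $\tau_-$ are functions of the observed data.

Given $A$, each joint law is a mixture of the laws $\nu$ over potential outcomes. The event $A$ has probability at least $e^{-b_n^2}$ for large $n$ by \eqref{eq:cramer}, while the constraint $|\bar Y(l)|\le1/2$ fails with prior probability at most $4e^{-n/8}$. The excluded potential outcomes therefore have vanishing weight in the mixtures. So $\mathcal C'$ contains each of $\tau_+$ and $\tau_-$ with conditional probability at least $1-\alpha-o(1)$, and both with probability at least $1-2\alpha-o(1)$. Its length is then at least $2\Sigma/n$, where $\Sigma=\sum_i\varepsilon_iM_i$.

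Given $A$, the hold-out terms of $\Sigma$ are still independent fair signs. Thus $\Sigma\ge\{1-o(1)\}b_n\sqrt{(1-h)n}$ with probability tending to one, which gives the first inequality.

When the labels are redrawn, the sum defining $A$ has mean $(1-h)\Sigma$ and variance $h(1-h)n$. Its threshold therefore lies at most $\{1+o(1)\}\sqrt h\,b_n$ standard deviations above the mean. By \eqref{eq:cramer}, $\log(1/\hp)\le\{1+o(1)\}hb_n^2/2\le n^{1/5}$. Moreover, $0<\hat V\le4$ with probability tending to one, and $\hat\Gamma=\kappa^2\hat V$. Hence
\[
\sqrt n\,\operatorname{length}(\tilde{\mathcal C})=\sqrt{2\hat\Gamma\log(1/\hp)}+O(1)\le\{2+o(1)\}\sqrt{1-h}\,b_n .
\]
Both inequalities hold with probability at least $1-2\alpha-o(1)$ under the mixture, and therefore under at least one of its components that satisfies the constraint.
\end{proof}

\end{document}
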